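# Testing for causal effect with many discrete covariates: under overlap, what counts is the number of parameters per covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subjects are needed to test for a treatment effect when the outcome is binary, the covariates are discrete, and only the propensity score is modeled. For every hierarchical logistic model satisfying strict overlap, and for every sample size, the minimax rate is obtained up to logarithmic factors. The critical sample size is the largest number of parameters *per covariate* in a submodel. For Bayesian Networks on $L$ covariates, with unknown graph, bounded in-degree and tables bounded away from zero, the rate for large $L$ is $\sqrt{(\log L)/n}$ up to constants. It is attained in polynomial time without learning the graph. If overlap may fail with probability $\gamma$, the rate increases by exactly the order $1/\sqrt{\log(1/\gamma)}$.

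## 1 Introduction

Clinical registries record many categorical characteristics of each patient, and any of them may confound a comparison of treatments. Without a model, adjustment for all of them is impossible at realistic sample sizes [2]. The usual remedy is a logistic model for the propensity score (PS), with selected interactions. Vicard et al. [1] propose instead to learn a Bayesian Network (BN) for treatment and covariates, and to test for a treatment effect by inverse probability weighting. Their theory keeps the number of covariates fixed. It therefore leaves open what a given interaction structure costs, and whether BNs have a provable advantage.

Existing results mostly measure this cost by counting cells or coefficients. For an unrestricted PS on $r$ cells, the minimax error has order $n^{-1/2}+r/(n\log n)$ as long as this is bounded. The lower bound is due to Zeng et al. [3], and a matching upper bound is reported in [4]. For logistic models with unrestricted outcomes, Wang and Shah [5] assume sparsity, while Su et al. [6] take fewer coefficients than subjects. Gu [7] extends the correction of [5] to general learners. These works assume strict overlap, which D'Amour et al. [8] showed to be a strong restriction in high dimension. Here we compute how much that restriction is worth.

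Overlap says that the logit of the PS is a bounded function. Coefficient inequalities for bounded polynomials are classical [9]. Eskenazis and Ivanisvili [10] used them to learn bounded polynomials of fixed degree from logarithmically many *uniformly distributed* examples. We allow any covariate distribution and any order of interaction, and the answer is different.

The paper has two objectives:

1. to find the minimax rate for testing and estimating the average treatment effect in every hierarchical logistic model;
2. to find the corresponding rate for BNs with unknown graph, and its dependence on the overlap assumption.

Section 2 introduces the models. Section 3 contains the main results, and Section 4 weakens overlap. Section 5 applies the general formula to familiar models, and Section 6 concludes. All proofs are in the Appendix.

## 2 Basic theory

### 2.1 Notation and basic concepts

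We observe $n\ge2$ independent copies of $(Y,T,\mathbf X)$. The treatment $T$ and the potential outcomes $Y_{(0)},Y_{(1)}$ take values in $\{0,1\}$, and $Y=Y_{(T)}$. Write
$$p(\mathbf x)=P(T=1\mid \mathbf X=\mathbf x)=\sigma(f(\mathbf x)),\qquad \sigma(s)=1/(1+e^{-s}).$$
Fix $0<\delta<1/2$ and put $B=\log\{(1-\delta)/\delta\}$. Following [1], we use three assumptions.

- **A1. Discreteness.** $\mathbf X=(X_1,\dots,X_L)$, where $X_l$ has $r_l\ge2$ levels.
- **A2. Unconfoundedness.** $T$ is independent of $(Y_{(0)},Y_{(1)})$ given $\mathbf X$.
- **A3. Overlap.** $\delta\le p(\mathbf x)\le1-\delta$, that is $|f(\mathbf x)|\le B$, for every profile $\mathbf x$.

If every profile has positive probability, however small, A3 is the usual almost sure condition.

Let $\theta_k=P(Y_{(k)}=1)$ and $\Delta=\theta_1-\theta_0$. Absence of treatment effect is the hypothesis $H_0:\Delta=0$. For a family $\mathcal P$ of laws, let
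$$R_n=\inf_{\widehat\Delta}\sup_{\mathcal P}E|\widehat\Delta-\Delta|.$$
The *smallest detectable effect* $\varepsilon_n$ is the infimum of those $\varepsilon$ for which some test satisfies
$$\sup_{\mathcal P:\,\Delta=0}P(\text{reject})+\sup_{\mathcal P:\,|\Delta|\ge\varepsilon}P(\text{accept})\le1/4 .$$
Rejecting when $|\widehat\Delta|\ge\varepsilon/2$ shows that $\varepsilon_n\le16R_n$. We therefore bound $R_n$ from above and $\varepsilon_n$ from below.

### 2.2 Hierarchical models and Bayesian Networks: basic aspects

Let $\mathcal H$ be a family of subsets of $\{1,\dots,L\}$ that contains all singletons and is closed under taking subsets. The *hierarchical model* $\mathcal M$ is the linear span of the functions of $\mathbf x_S$, $S\in\mathcal H$. The number of its free parameters involving only the covariates in $V$, intercept excluded, is
$$N(V)=\sum_{\emptyset\ne S\in\mathcal H,\ S\subseteq V}\ \prod_{l\in S}(r_l-1).$$
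Put
$$N=N(\{1,\dots,L\}),\qquad D_V=\frac{N(V)}{|V|},\qquad D=\max_{V\neq\emptyset}D_V .$$
Let $d=\max_{S\in\mathcal H}|S|$ and $r=\max_l r_l$. Note that $L\le N$, $r\le N+1$ and $d\le\log_2(N+1)$.

The family $\mathcal P(\mathcal H)$ consists of all laws satisfying A1–A3 with $f\in\mathcal M$. Neither the covariate distribution nor the outcome regressions are restricted.

The family $\mathcal B$ consists of the laws satisfying A1–A3 for which $(T,\mathbf X)$ factorizes over *some* directed acyclic graph with at most $d$ parents per node, with all conditional probabilities at least $\eta$. Here $d\ge1$ and $0<\eta\le1/4$ are fixed, and any numbers of levels compatible with $\eta$ are allowed. For such a law,
$$f=f_T+\sum_{v\text{ child of }T}f_v,\qquad f_v(\mathbf x)=\log\frac{P(x_v\mid \mathbf x_{pa(v)\setminus T},T=1)}{P(x_v\mid \mathbf x_{pa(v)\setminus T},T=0)},\tag{1}$$
where $f_T$ is the log-odds of $T$ given its parents. Each term involves at most $d$ covariates, but $f$ may depend on all $L$ of them.

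## 3 Theoretical results

### 3.1 Testing for treatment effect in hierarchical models

Define
$$\psi_n=\max_{V\ne\emptyset}\ \min\left\{1,\ \sqrt{\frac{N(V)}{n|V|}},\ \frac{N(V)}{n\sqrt{|V|}}\right\},\qquad \Lambda=\log(3nN).\tag{2}$$

**Proposition 1.** *There are an absolute constant $a$ and positive constants $c,C$, depending only on $\delta$, such that the following statements hold for every family $\mathcal P(\mathcal H)$ and every $n$.*

*(a) $R_n\le C\Lambda^{a}\,(n^{-1/2}+\psi_n)$.*

*(b) $\varepsilon_n\ge c\Lambda^{-a}\,(n^{-1/2}+\psi_n)$.*

*(c) If $n\le cD/\{d\log^2(2D)\}$, then $\varepsilon_n\ge c/\sqrt{d\log r}$.*

*The lower bounds remain true if every profile is required to have positive probability.*

It follows from (2) that
$$\min\{1,D/n\}\le\psi_n\le\sqrt{D/n}.$$
Thus, up to logarithmic factors, testing becomes possible at $n=D$. This can be $L$ times smaller than the number of parameters. The constants do not depend on the order of the interactions or on the numbers of levels.

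The reason is geometric. We show that, up to logarithmic factors, the bounded functions in $\mathcal M$ can take arbitrary values of size $t$ on about
$$\max_V\min\{N(V),\,D_V/t^2\}$$
profiles, and on no more.

The upper half of this statement combines Markov's polynomial inequality, used as in [11], with a reproducing formula related to subspace embedding arguments [12]. The lower half modifies the Hebbian construction of associative memories [13] and uses Elton's counting argument [14].

To pass to treatment effects, we use moment matching as in [3, 15] for the lower bounds. For the upper bound we balance both the linear and the quadratic error of the weights, building on [5] and on the idea of higher order corrections [16]. This estimator is not claimed to be computationally efficient.

### 3.2 Testing for treatment effect with an unknown Bayesian Network

For BNs a simpler estimator suffices. Let $\mathcal J$ be the set of indicators of configurations of at most $d$ covariates. Let $\mathcal F$ consist of their linear combinations whose coefficients have absolute sum at most $A$. The constant $A=A(d,\eta,\delta)$ is given by Lemma 6.

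Split the sample into equal halves $I,J$, dropping one subject if necessary, and denote averages over them by $\langle\cdot\rangle_I,\langle\cdot\rangle_J$.

1. On each half, maximize the logistic likelihood of $T$ over $\mathcal F$. Let $\widehat f_i$ be the fitted logit of subject $i$ from its own half, and $\widehat p_i=\sigma(\widehat f_i)$.
2. Put $w_i=T_iY_ie^{-\widehat f_i}$ for $i\in J$. Choose $u\in[0,e^A]^I$ to minimize $\max_{\chi\in\mathcal J}|\langle w\chi\rangle_J-\langle u\chi\rangle_I|$.
3. Correct the Horvitz–Thompson estimator as follows:
$$\widehat\theta_1=\Big\langle\frac{TY}{\widehat p}\Big\rangle_J+\langle w\widehat f\rangle_J-\Big\langle u\Big(\widehat f+\frac{T-\widehat p}{\widehat p(1-\widehat p)}\Big)\Big\rangle_I .\tag{3}$$

Define $\widehat\theta_0$ by exchanging the treatment labels, and set $\widehat\Delta=\widehat\theta_1-\widehat\theta_0$. This is a variant of the estimator in [5]. For fixed $d$, it requires only convex programs of polynomial size, solved to accuracy $1/n$.

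**Proposition 2.** *There are positive constants $c,C$, depending only on $d,\eta,\delta$, such that the following statements hold for $\mathcal B$.*

*(a) For all $n$ and $L$, $\ \sup_{\mathcal B}E|\widehat\Delta-\Delta|\le C\sqrt{\log(2L)/n}$.*

*(b) If $L\ge10n^2$, then $\varepsilon_n\ge c\min\{1,\sqrt{(\log L)/n}\}$.*

No ordering of the variables, faithfulness condition or sparsity is assumed. The proof of (a) uses only the form of the PS, so it also holds under any other covariate distribution.

## 4 Testing for treatment effect when overlap may fail

Assumption A3 constrains even very unlikely profiles. To measure its role, let $\mathcal B_\gamma$ be defined like $\mathcal B$, with A3 replaced by
$$P\{p(\mathbf X)\notin[\delta,1-\delta]\}\le\gamma,\qquad 0\le\gamma\le1/2 .$$
Put $\rho=1/\sqrt{\log(1/\gamma)}$, with $\rho=0$ if $\gamma=0$.

**Proposition 3.** *There are positive constants $c,C$, depending only on $d,\eta,\delta$, such that the following statements hold for $\mathcal B_\gamma$.*

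*(a) The estimator of Section 3.2, which does not use $\gamma$, satisfies*
$$\sup_{\mathcal B_\gamma}E|\widehat\Delta-\Delta|\le C\{\sqrt{\log(2L)/n}+\rho\}.$$

*(b) If $L\ge10n^2$, then $\varepsilon_n\ge c\min\{1,\sqrt{(\log L)/n}+\rho\}$.*

Hence, for $L\ge10n^2$, uniformly consistent estimation is possible exactly when $\log L=o(n)$ and $\gamma\to0$. The speed is another matter. Overlap at the level that a sample could check, $\gamma=1/n$, permits no better accuracy than $1/\sqrt{\log n}$.

The lower bound on the tables cannot simply be dropped. Let $X_1\le\dots\le X_L$ be binary, with $X_{l-1}$ and $T$ as parents of $X_l$. These networks represent every joint law of $T$ and a covariate with $L+1$ levels. By Lemma 5, they require $n$ of order at least $L/\log^2L$, even with almost sure overlap.

## 5 Application to standard models

The table gives the orders of $N$, $D$ and $\psi_n$. Covariates are binary except in the last row, which agrees with [3, 4] up to a logarithm.

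| Model | $N$ | $D$ | $\psi_n$ |
|---|---|---|---|
| Main effects | $L$ | $1$ | $O(n^{-1/2})$ |
| Pairwise interactions along a planar graph | $L$ | $1$ | $O(n^{-1/2})$ |
| $k$ covariates interacting pairwise with all others | $kL$ | $k$ | $\min\{1,\sqrt{k/n},\,k\sqrt L/n\}$ |
| All pairwise interactions | $L^2$ | $L$ | $\min\{1,\sqrt{L/n},\,L^{3/2}/n\}$ |
| All interactions up to a fixed order $d$ | $L^d$ | $L^{d-1}$ | $\min\{1,\sqrt{L^{d-1}/n},\,L^{d-1/2}/n\}$ |
| One covariate with $r$ levels | $r$ | $r$ | $\min\{1,r/n\}$ |

Suppose that an analyst does not know which interactions of order $d\ge2$ are present, and wishes to detect a small fixed effect. Allowing all of them requires a sample of order at least $L^{d-1}/\log^2L$, by Proposition 1(c). Assuming an unknown BN in $\mathcal B$ requires only order $\log L$. This is an exponential advantage for the modeling choice of [1].

## 6 Conclusions

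1. Under overlap, formula (2) gives the minimax rate in every hierarchical logistic model. The powers of the logarithm remain undetermined.
2. An unknown BN with bounded in-degree and tables bounded away from zero permits testing with nearly exponentially many covariates, without structure learning.
3. These gains rely on overlap at rare profiles. For BNs, Proposition 3 gives the exact cost of relaxing it.

The tests considered here rest on finite sample risk bounds and are conservative. Limiting distributions are not addressed.

## Appendix

In Lemmas 1–5 and the proof of Proposition 1, $x\lesssim y$ means $x\le C(\delta)\Lambda^ay$ for an absolute $a$, and $\widetilde O(y)$ denotes a quantity whose modulus is $\lesssim y$. Minimizers are selected by fixed rules that use only the objective function. Operations on vectors act coordinatewise.

We use *Markov's polynomial inequality*: a polynomial of degree $k$ bounded by $b$ on an interval of length $\ell$ has derivative bounded there by $2k^2b/\ell$.

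A set $\mathcal K\subset\mathbb R^n$ *$t$-shatters* an index set $I$ if there are levels $z_i$ such that, for every sign vector $\beta$, some $h\in\mathcal K$ satisfies $\beta_i(h_i-z_i)\ge t$ on $I$. Let $\mathrm{fat}_t(\mathcal K)$ be the largest size of such a set. It is at most the dimension of the span of $\mathcal K$. For independent fair signs $s_i$ and a shattered $I$,
$$t|I|\le E\sup_{h\in\mathcal K}\sum_{i\in I}s_ih_i\le E\sup_{h\in\mathcal K}\sum_{i\le n}s_ih_i .\tag{4}$$
Let $H(\mathcal K,t)$ be the logarithm of the covering number at radius $t$ in the maximum norm. By [19], for $\mathcal K\subset[-b,b]^n$ and absolute constants $c,C$,
$$H(\mathcal K,t)\le C\,\mathrm{fat}_{ct}(\mathcal K)\log^2(2+nb/t).\tag{5}$$
Finally, for $v\in V$ put $\deg_V(v)=N(V)-N(V\setminus\{v\})$.

**Lemma 1.** *Let $W\subseteq V$, with $\deg_V(v)\le k$ for all $v\in W$. Let $E_W$ denote uniform averaging over the covariates in $W$. For any profiles $\mathbf x_1,\dots,\mathbf x_m$,*
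$$E\sup_g\frac1m\sum_{i=1}^m s_i\,(g-E_Wg)(\mathbf x_i)\le 8d^2\sqrt{\frac{2k\log(2L)}m},$$
*where the supremum is over all $g\in\mathcal M$ that depend only on $\mathbf x_V$ and satisfy $\|g\|_\infty\le1$.*

*Proof.* Let $\nu$ be the uniform law on profiles, and let $g=\sum_Sg_S$ be the orthogonal ANOVA decomposition under $\nu$. Only sets $S\in\mathcal H$ with $S\subseteq V$ occur. For $v\in W$ put $h_v=\sum_{S\ni v}g_S/|S\cap W|$. Then $g-E_Wg=\sum_{v\in W}h_v$. We claim that
$$\sum_{v\in W}|h_v(\mathbf x)|\le4d^2\quad\text{for every }\mathbf x.\tag{6}$$

For $z\in[0,1]^W$, let
$$F(z)=\sum_Sg_S(\mathbf x)\prod_{v\in S\cap W}z_v .$$
This is the mean of $g$ when each $x_v$, $v\in W$, is independently kept with probability $z_v$ and otherwise redrawn uniformly. Thus $|F|\le1$.

Fix $t\in[0,1]$ and $W'\subseteq W$. Give the coordinates in $W'$ a common variable value and keep the others at $t$. Markov's polynomial inequality gives $|\sum_{v\in W'}\partial_vF(t,\dots,t)|\le2d^2$. Taking positive and negative derivatives separately gives $\sum_v|\partial_vF(t,\dots,t)|\le4d^2$. Since $h_v(\mathbf x)=\int_0^1\partial_vF(t,\dots,t)\,dt$, (6) follows.

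Let $\phi_v$ be the vector of a $\nu$-orthonormal basis of the sum of the ANOVA spaces with $v\in S\subseteq V$, $S\in\mathcal H$. This space contains $h_v$, has dimension $\deg_V(v)$, and is invariant under relabeling levels. Therefore $\|\phi_v(\mathbf x)\|^2=\deg_V(v)$ for all $\mathbf x$.

Let $P_m$ be the empirical law of the given profiles, and define
$$\Sigma_v=\int\phi_v\phi_v^{\mathsf T}\,d(\nu+P_m)\succeq \mathrm{Id},\qquad Z_v(\mathbf y)=\phi_v(\mathbf y)^{\mathsf T}\Sigma_v^{-1}\frac1m\sum_is_i\phi_v(\mathbf x_i).$$
Expanding $h_v$ in the basis and using (6),
$$\frac1m\sum_i s_i\sum_vh_v(\mathbf x_i)=\int\sum_vh_vZ_v\,d(\nu+P_m)\le4d^2\int\max_v|Z_v|\,d(\nu+P_m).$$
The right side does not depend on $g$. Each $Z_v(\mathbf y)$ is a weighted sum of independent signs, with variance at most $\phi_v(\mathbf y)^{\mathsf T}\Sigma_v^{-1}\phi_v(\mathbf y)/m\le k/m$. Hence $E\max_v|Z_v(\mathbf y)|\le\sqrt{2k\log(2L)/m}$. The measure $\nu+P_m$ has mass 2, which gives the result. ∎

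For the upper bound put $\psi=n^{-1/2}+\psi_n$. We may assume $\psi<1$. Fix the observed covariates, and let
$$\mathcal K=\{(g(\mathbf X_i))_{i\le n}:g\in\mathcal M,\ \|g\|_\infty\le B\}.$$
This set is compact, convex and symmetric.

Call a set *small* if its entropy at radius $t$ is $\lesssim(n\psi/t)\log^2(2+1/t)$ for all $t>0$. A sum of $O(\Lambda)$ small sets is small, as is seen by dividing the radius among the summands. By (5), a set with entries bounded by $C(\delta)$ is small if $\mathrm{fat}_t\lesssim n\psi/t$ for all $t$.

**Lemma 2.** *The set $\mathcal K$ is small.*

*Proof.* Start with $V_0=\{1,\dots,L\}$, and define
$$W_j=\{v\in V_j:\deg_{V_j}(v)\le2dD_{V_j}\},\qquad V_{j+1}=V_j\setminus W_j .$$
The degrees sum to at most $dN(V_j)$, so $|W_j|\ge|V_j|/2$. The process ends within $1+\log_2L$ steps.

Given $g$, put $g^0=g$ and $g^{j+1}=E_{W_j}g^j$. Each $g^j$ belongs to $\mathcal M$, depends only on $\mathbf x_{V_j}$ and is bounded by $B$. Thus $\mathcal K$ is contained in the sum of a bounded set of constant vectors, which is small, and the sets $\mathcal K_j$ of evaluations of $g^j-g^{j+1}$.

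By Lemma 1, (4) and the dimension bound,
$$\mathrm{fat}_t(\mathcal K_j)\lesssim\min\{n,\ N(V_j),\ D_{V_j}/t^2\}.$$
We check that this minimum is at most $n\psi/t$. For $t\le\psi$, use its first entry. For $t>\psi$, definition (2) gives either $D_{V_j}\le n\psi^2$ or $\sqrt{N(V_j)D_{V_j}}\le n\psi$. Use the third entry in the former case, and the geometric mean of the last two entries in the latter. ∎

Write $\langle h\rangle=n^{-1}\sum_ih_i$.

**Lemma 3.** *Let $\xi_i$ be independent centered variables bounded by $C(\delta)$. Let $\varphi_i$ be fixed functions with $\varphi_i(0)=0$ and $|\varphi_i'(s)|\le C(\delta)|s|$ for $|s|\le4B$. With probability at least $1-1/n$,*
$$|\langle\xi\varphi(h)\rangle|\lesssim\psi+\sqrt{\psi\langle|h|^3\rangle}\qquad\text{for all }h\in2\mathcal K .$$

*Proof.* Consider $t=\psi,2\psi,4\psi,\dots$, stopping at the first $t\ge2B$. To define $h^t$, take an element within $t$ of $h$ from a fixed minimal $t$-net, and replace its entries of modulus at most $2t$ by zero. Then
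$$\|h^t-h\|_\infty\le3t,\qquad |h_i^t|\le2|h_i|,\qquad h_i^t=0\ \text{ if }|h_i|\le t .$$
In particular, the last $h^t$ is zero.

The increment $\varphi_i(h_i^t)-\varphi_i(h_i^{2t})$ is bounded by $Ct|h_i|\,1_{\{|h_i|>t\}}$. Its mean square is therefore at most $Ct\langle|h|^3\rangle$. By Lemma 2, the logarithm of the number of possible increment vectors is $\lesssim n\psi/t$.

Apply Hoeffding's inequality to each such vector, with its own Euclidean norm, and take a union bound. Each of the $O(\Lambda)$ scales contributes $\widetilde O(\sqrt{\psi\langle|h|^3\rangle})$. The remainder $\varphi(h)-\varphi(h^\psi)$ is bounded by $C\psi$. ∎

**Proof of Proposition 1(a).** By symmetry it suffices to estimate $\theta_1$. Condition on the covariates and on the potential outcomes $y_i=Y_{i(1)}$. By A2, the $T_i$ are independent with means $p_i=\sigma(f_i)$, where $f\in\mathcal K$.

Assign subjects independently and uniformly to four groups. Let $\langle h\rangle_k$ be $4/n$ times the sum over group $k$. The bounds in Steps 1–3 hold outside an event of probability $O(1/n)$.

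*Step 1: a pilot estimate.* Let $\varphi(s)=s|s|$ and $\kappa=\delta(1-\delta)/2$. Choose $\widehat f\in\mathcal K$ to minimize
$$\Gamma(g)=\max_{g'\in\mathcal K}\big[\langle(T-\sigma(g))\varphi(g'-g)\rangle_1-\kappa\langle|g'-g|^3\rangle\big].$$
Lemma 3 gives $\Gamma(f)\lesssim\psi$. Put $h=f-\widehat f$. Since $\sigma'\ge2\kappa$ on $[-B,B]$, taking $g'=f$ gives
$$\Gamma(\widehat f)\ge\kappa\langle|h|^3\rangle+\langle(T-p)\varphi(h)\rangle_1+2\kappa\{\langle|h|^3\rangle_1-\langle|h|^3\rangle\}.$$
Lemma 3 applies to the last two terms. It follows that $\langle|h|^3\rangle\le C_1\Lambda^{a_1}\psi$ for fixed constants $C_1(\delta)$ and $a_1$. Hence $f$ belongs to the known set
$$\mathcal C=\{g\in\mathcal K:\langle|g-\widehat f|^3\rangle\le C_1\Lambda^{a_1}\psi\}.$$

Now condition also on the membership and the treatments of group 1. Then $\widehat f$ and $\mathcal C$ are fixed, and the remaining labels are independent and uniform on $\{2,3,4\}$. Put $q=\sigma(\widehat f)$, $e_g=\sigma(g)-q$ and $e=p-q$.

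*Step 2: balancing the quadratic error.* Choose $\mu\in[0,1]^n$ to minimize
$$\max_{g\in\mathcal C}\big|\langle Ty\,e_g^2/q^3\rangle_2-\langle\mu\,e_g^2/q^2\rangle_3\big| .$$
This uses only observed data, since $Ty=TY$. At $\mu=y$ the expression inside the modulus equals
$$\{\langle Ty\,e_g^2/q^3\rangle_2-\langle py\,e_g^2/q^3\rangle_3\}+\langle y\,e\,e_g^2/q^3\rangle_3 .$$
Uniformly on $\mathcal C$, the first term is $\widetilde O(\psi)$ by Lemma 3, applied to $g-\widehat f$. The second is $\widetilde O(\psi)$ by Hölder's inequality. The minimizer does at least as well as $y$, so taking $g=f$ gives
$$|\langle(y-\mu)e^2/q^2\rangle_3|\lesssim\psi.\tag{7}$$

*Step 3: balancing the linear error.* Put $w=T(y-\mu)/q^2$ on group 3, so that $|w|\le\delta^{-2}$. Choose $u\in[-8\delta^{-2},8\delta^{-2}]^n$ to minimize
$$\max_{g\in\mathcal C}|\langle we_g\rangle_3-\langle ue_g\rangle_4| .$$
Let $\Omega$ be the convex hull of the vectors $\pm e_g$, $g\in\mathcal C$. By the minimax theorem, the minimum is at most
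$$\delta^{-2}\max_{\omega\in\Omega}\{\langle|\omega|\rangle_3-8\langle|\omega|\rangle_4\}.\tag{8}$$

We first show that $\Omega$ is small. Taylor's formula gives $e_g=\sigma'(\widehat f)(g-\widehat f)+\widetilde\varphi(g-\widehat f)$, where $\widetilde\varphi$ satisfies the conditions of Lemma 3. Thus $\Omega\subseteq\sigma'(\widehat f)\cdot2\mathcal K+\mathcal Q$, where $\mathcal Q$ is the convex hull of the vectors $\pm\widetilde\varphi(g-\widehat f)$, $g\in\mathcal C$. Lemma 3 with fair signs gives $E\sup_{\omega\in\mathcal Q}\langle s\omega\rangle\lesssim\psi$. By (4), $\mathrm{fat}_t(\mathcal Q)\lesssim n\psi/t$. So $\mathcal Q$ and $\Omega$ are small.

For each $t=2^j\psi\le1$, $j\ge0$, threshold the moduli of the elements of a $(t/4)$-net of $\Omega$ at $3t/4$. This gives a family of index sets whose log-cardinality is $\lesssim n\psi/t$. For each $\omega\in\Omega$, one of these sets lies between $\{|\omega|>t\}$ and $\{|\omega|>t/2\}$.

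If a fixed index set has $n_k$ members in group $k$, then $E(3/2)^{n_3-2n_4}\le1$, because $(1+3/2+4/9)/3<1$. A union bound therefore gives, for all these $t$ and all $\omega\in\Omega$,
$$\langle1_{\{|\omega|>t\}}\rangle_3\le2\langle1_{\{|\omega|>t/2\}}\rangle_4+\widetilde O(\psi/t).$$
Multiply by $t$ and sum, using, for $|s|\le1$,
$$|s|\le\psi+\sum_tt\,1_{\{|s|>t\}},\qquad\sum_tt\,1_{\{|s|>t/2\}}\le4|s| .$$
This shows that (8) is $\widetilde O(\psi)$. In particular,
$$|\langle we\rangle_3-\langle ue\rangle_4|\lesssim\psi.\tag{9}$$

*Step 4: the estimator.* Set
$$\widehat\theta_1=\langle\mu+T(y-\mu)/q\rangle_3-\langle u(T-q)\rangle_4 .$$
The identity $1/q=1/p+e/q^2-e^2/(pq^2)$ gives
$$\widehat\theta_1=\langle y\rangle_3+\{\langle we\rangle_3-\langle ue\rangle_4\}-\Big\langle\frac{(y-\mu)e^2}{q^2}\Big\rangle_3+\Big\langle(T-p)\frac{y-\mu}p\Big(1-\frac{e^2}{q^2}\Big)\Big\rangle_3-\langle u(T-p)\rangle_4 .$$

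Given the labels, $\mu$ and $q$ do not use the treatments of group 3, and $u$ does not use those of group 4. The last two terms therefore have mean modulus $O(n^{-1/2})$. Unconditionally, so does $\langle y\rangle_3-\theta_1$. The other two terms are covered by (7) and (9). Since $\widehat\theta_1$ is bounded, the exceptional event contributes $O(1/n)$. ∎

**Lemma 4.** *There are absolute constants $c_1,c_2\in(0,1)$ with the following property. Suppose that $\deg_V(v)\ge D_V/2$ for all $v\in V$, and that $1\le M\le c_1N(V)/d$. Put*
$$t=\frac{c_2}{\sqrt{d\log r}}\min\{1,\sqrt{D_V/M}\}.$$
*Then there are $M$ profiles on which every vector in $[-t,t]^M$ is the restriction of some $g\in\mathcal M$ with $\|g\|_\infty\le1$.*

*Proof.* *Selection of covariates.* Select each $v\in V$ independently with probability $1/(2d)$. Among the parameters counted by $\deg_V(v)$, the expected fraction involving another selected covariate is at most $1/2$. With probability at least $1/3$ this fraction is at most $3/4$, independently of whether $v$ is selected. Hence there is $W\subseteq V$ with $|W|\ge|V|/(6d)$ such that, for every $v\in W$, the sets $S\in\mathcal H$ with $S\subseteq V$ and $S\cap W=\{v\}$ carry at least $D_V/8$ parameters.

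For $v\in W$, map the levels of $X_v$ onto $\{\pm1\}\times\mathbb Z_{\lfloor r_v/2\rfloor}$, and call the first component $s_v$. Collect the second components and the covariates in $V\setminus W$ into an element $y$ of the corresponding product of cyclic groups.

For each set $S$ above, multiply any character of $\mathbb Z_{\lfloor r_v/2\rfloor}$ by nontrivial characters of the covariates in $S\setminus\{v\}$. Since $\lfloor r_v/2\rfloor\ge(r_v-1)/2$, this gives at least $k=\lceil D_V/16\rceil$ distinct characters of $y$. Let $\phi_v(y)\in\mathbb C^k$ list $k$ of them. The real and imaginary parts of the entries of $s_v\phi_v(y)$ belong to $\mathcal M$. Also $k|W|\ge N(V)/(96d)$.

*Random construction.* Draw $m=10M$ independent uniform points $(s^i,y^i)$. Let $\Phi_v$ have columns $\phi_v(y^i)$, and put
$$\lambda=m+k,\qquad\tau=k/\lambda,\qquad K_v(y,i)=\operatorname{Re}\,\phi_v(y)^*(\Phi_v\Phi_v^*+\lambda\,\mathrm{Id})^{-1}\phi_v(y^i).$$
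Since $\|\phi_v(y)\|^2=k$, we have $\sum_iK_v(y,i)^2\le\tau$ for every $y$. For a fixed $\beta\in\{\pm1\}^m$ define
$$g_\beta(s,y)=\frac1{|W|}\sum_{v\in W}\sum_{i\le m}\beta_i\,s_v\,s_v^i\,K_v(y,i)\ \in\mathcal M .$$
Given the $y^i$, each value of $g_\beta$ is a weighted sum of independent signs with variance at most $\tau/|W|$. There are at most $r^{|V|}$ arguments. Hoeffding's inequality thus gives, with probability at least $9/10$,
$$\|g_\beta\|_\infty\le C\sqrt{\tau d\log r}.\tag{10}$$

*Values at the chosen points.* Write $\beta_jg_\beta(s^j,y^j)=U_j+Z_j$, where $U_j=|W|^{-1}\sum_vK_v(y^j,j)$ collects the terms with $i=j$. By Cauchy–Schwarz and orthogonality of characters,
$$E\frac1{K_v(y^j,j)}\le\frac{E\,\phi_v(y^j)^*(\Phi_v\Phi_v^*+\lambda\,\mathrm{Id})\phi_v(y^j)}{k^2}=\frac{k^2+(m-1)k+\lambda k}{k^2}\le\frac2\tau .$$
By convexity $E(1/U_j)\le2/\tau$, so $P(U_j<\tau/400)\le1/200$.

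With $G=\Phi_v^*\Phi_v$, the matrix $(K_v(y^j,i))_{j,i}$ is the real part of $G(G+\lambda\,\mathrm{Id})^{-1}$. The map $z\mapsto z/(z+\lambda)$ is $\lambda^{-1}$-Lipschitz on $[0,\infty)$. Comparing eigenvalues with $k$ gives
$$\sum_{i\ne j}K_v(y^j,i)^2\le\Big\|G(G+\lambda\,\mathrm{Id})^{-1}-\frac k{k+\lambda}\mathrm{Id}\Big\|_F^2\le\frac{\|G-k\,\mathrm{Id}\|_F^2}{\lambda^2},$$
where the sum is over both indices. The right side has mean $m(m-1)k/\lambda^2$. By symmetry in $j$ and independence of the signs,
$$EZ_j^2\le\frac{\tau^2m}{k|W|}.$$
For small $c_1$ it follows that $P(|Z_j|>\tau/800)\le1/200$.

Consequently, with probability at least $7/10$, (10) holds and $\beta_jg_\beta(s^j,y^j)\ge\tau/800$ for all but at most $m/20$ indices. By averaging, we can fix the points so that this holds for at least half of all $\beta$.

*Extraction.* There are at most $2^{0.29m}$ possible exceptional sets. One of them serves at least $2^{0.71m-1}$ sign vectors, which have at least $2^{0.66m-1}$ distinct restrictions to its complement. This exceeds $2^{0.47m}\ge\sum_{i\le m/10}\binom mi$. By the Sauer–Shelah lemma, all sign patterns occur on some $M$ indices of that complement.

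Divide by the bound in (10). On these $M$ profiles, the convex set of restrictions of the unit ball of $\mathcal M$ contains, for each $\beta$, a vector $h$ with $\beta_jh_j\ge t$ for all $j$. Its support function is therefore at least $t\|\cdot\|_1$, so it contains $[-t,t]^M$. ∎

**Lemma 5.** *There are absolute constants $c,M_0>0$ with the following property. Let $M\ge M_0$ and $0<t\le1$. Suppose that $\mathcal P$ contains every law satisfying A2 for which $\mathbf X$ is supported on $M+1$ given profiles and $|f|\le t$ on them. Then*
$$\varepsilon_n\ge c\,t\min\{1,\,M/(n\log^2M)\}.$$

*Proof.* Let $K=\lceil\log_2M\rceil+6$. No polynomial $Q$ of degree less than $K$ approximates $1/z$ within $1/8$ on $[1,1+10K^2]$. Otherwise $Q(1)-Q(2)\ge1/4$, whereas Markov's polynomial inequality gives $|Q'|\le9/40$.

By duality, there is a signed measure $\pi$ of total variation one on this interval that annihilates those polynomials and satisfies $\int z^{-1}d\pi\ge1/8$. Let $Z$ have law proportional to $z^{-1}d|\pi|$, and let $S$ be the sign of $\pi$ at $Z$. Then
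$$E(SZ^j)=0\quad(1\le j\le K),\qquad ES\ge1/8,\qquad EZ\le8,\qquad 1\le Z\le11K^2 .$$

Draw independent copies $(Z_i,S_i)$, $i\le M$. Give profile $i$ treated mass proportional to $Z_i$ and untreated mass proportional to $Z_i+t$. Its logit then lies in $[-t,0]$. Define two priors by setting $Y_{(1)}=(1\pm S_i)/2$ on profile $i$. They give $\theta_1=(1\pm\zeta)/2$, where
$$\zeta=\frac{\sum_i(2Z_i+t)S_i}{\sum_i(2Z_i+t)} .$$
Put $\zeta_0=t\,ES/(2EZ+t)\in[t/136,1/3]$. The variables $(2Z_i+t)(S_i-\zeta_0)$ are centered, with variance at most $CK^2$, and the denominator of $\zeta$ is at least $2M$. Thus
$$P(|\zeta-\zeta_0|\le C'K/\sqrt M)\ge0.99.\tag{11}$$
For the moment, let $Y_{(0)}$ be an independent Bernoulli variable with mean $(1-\zeta_0)/2$ under both priors.

*Indistinguishability.* Observe independent Poisson counts at profile $i$, with means $hZ_i$ for the treated and $h(Z_i+t)$ for the untreated, where $h=1/(55K^2)$. The sign is seen only if the treated count is positive. For one profile, the total variation distance between the two mixtures is
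$$\sum_{j\ge1,\,k\ge0}\left|E\Big[S\,e^{-h(2Z+t)}\frac{(hZ)^j\{h(Z+t)\}^k}{j!\,k!}\Big]\right| .$$
Expand $e^{-2hZ}$ in powers indexed by $l$. Terms with $j+k+l\le K$ vanish, because $j\ge1$. The others sum to at most $\sum_{i>K}(55K^2h)^i/i!\le1/K!$. Over all profiles the distance is at most $M/K!\le1/32$.

Let $n_0=\lfloor c_3M/K^2\rfloor$, with $c_3$ small. For large $M_0$, we have $n_0\ge1$, and the Poisson sample contains at least $n_0$ subjects with probability $0.99$. In random order, its first $n_0$ subjects form an independent sample.

Now condition both priors on the event in (11), and change the mean of $Y_{(0)}$ to $(1-\zeta_0)/2\pm(\zeta-\zeta_0)/2$. This change costs at most $C\sqrt{n_0}\,K/\sqrt M\le C\sqrt{c_3}$ in total variation. The resulting mixtures for $n_0$ subjects are within $1/4$ of each other. The minus prior has $\Delta=0$ exactly, and the plus prior has $\Delta=\zeta_0$.

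*Dilution.* Give this population weight $b=\min\{1,n_0/(4n)\}$. Put the remaining mass on the last profile, with $p=1/2$ and both outcomes zero. More than $n_0$ informative subjects occur with probability at most $1/4$. The two mixtures for $n$ subjects are therefore within $1/2$, and $\varepsilon_n\ge b\zeta_0$. ∎

**Proof of Proposition 1(b) and (c).** Taking $p=1/2$ and constant outcome probabilities gives $\varepsilon_n\ge cn^{-1/2}$.

Take a set attaining (2), and replace it by a nonempty subset $V$ maximizing $N(V)^2/|V|$. This does not decrease $N(V)/\sqrt{|V|}$ or increase $N(V)$, so it does not decrease $D_V$. Hence $V$ still attains (2). Maximality also gives
$$\deg_V(v)\ge N(V)\big(1-\sqrt{1-1/|V|}\big)\ge D_V/2 .$$

Let $M=\min\{\lfloor c_1N(V)/d\rfloor-1,\ M_0+n\}$, with $M_0$ taken to be an integer. If $M<M_0$, then $\psi_n\le N(V)/n\lesssim1/n$, and we are done.

Otherwise apply Lemma 4 with $M+1$ profiles, rescale its functions by $\min\{B,1\}$, and apply Lemma 5. This yields
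$$\varepsilon_n\gtrsim\min\{1,\sqrt{D_V/M}\}\,\min\{1,M/n\}.$$
If $M=M_0+n$, the right side is $\gtrsim\min\{1,\sqrt{D_V/n}\}$. In the other case it is $\gtrsim N(V)/(n\sqrt{|V|})$. Both expressions are at least $\psi_n$, which proves (b).

For (c), take $V$ with $D_V=D$, so that all its degrees are at least $D$. Apply the same lemmas with $M=\lfloor c_1D/d\rfloor-1$. For small $c$, the hypothesis implies $M\ge M_0$ and $M\ge n\log^2M$.

Finally, give the remaining profiles arbitrarily small positive mass, with both outcomes zero. This preserves $H_0$ and changes the effects and distances arbitrarily little. ∎

From now on, constants may depend on $d,\eta,\delta$. The next lemma is a network analogue of Montgomery-Smith's decomposition of sums of random signs [17].

**Lemma 6.** *There are constants $A,C$ such that, for every $\gamma\le1/2$ and every law in $\mathcal B_\gamma$, some $f^*\in\mathcal F$ satisfies $E|f(\mathbf X)-f^*(\mathbf X)|\le C\rho$ when $\gamma\le\gamma_0$. Here $\gamma_0>0$ is a constant.*

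*Proof.* Let $P^k$ be the law of $\mathbf X$ obtained by fixing $T=k$ in the covariate tables. Then $\eta P^1\le P_{\mathbf X}\le P^0+P^1$.

For a child $v$ of $T$ and a configuration $z$ of its other parents, let $o_v(z)$ be the range of $f_v(\cdot,z)$ in (1). Put $a_v=\max_zo_v(z)$. A log-ratio of two probability vectors takes both signs or vanishes, so $|f_v|\le a_v$. Its conditional means under $P^1$ and $P^0$ are Kullback–Leibler divergences, up to sign. Since the tables are bounded below,
$$c\,o_v(z)^2\le E_{P^1}(f_v\mid z)\le C\,o_v(z)^2,\qquad|E_{P^0}(f_v\mid z)|\le C\,o_v(z)^2 .$$

We claim that
$$\sum_vu_va_v\le C_2\quad\text{whenever }0\le u_v\le1\text{ and }\sum_vu_v^2\le\log(1/\gamma).\tag{12}$$
Construct a BN $Q$ from $P^1$ as follows. In each row of the table of $v$, move mass $\kappa u_v$ from a minimizer of $f_v(\cdot,z)$ to a maximizer, where $\kappa\le\eta/2$. Then $\mathrm{KL}(Q\|P^1)\le2\kappa^2\eta^{-1}\sum_vu_v^2$.

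Under $Q$, write $\sum_vf_v=U+Z$, where $U$ is the sum of the conditional means in topological order and $Z$ is a martingale sum. Put $b=\sum_v(a_v^2+\kappa u_va_v)$. Moving the mass raises the conditional mean of $f_v$ by $\kappa u_vo_v(z)$. Moreover, every parent configuration has $Q$-probability at least $(\eta/2)^d$. Hence
$$0\le U\le Cb,\qquad E_QU\ge cb,\qquad E_QZ^2\le b,$$
with constants independent of $\kappa$. For some $c_4>0$, also independent of $\kappa$, it follows that
$$Q(U\ge cb/2)\ge3c_4,\qquad Q(|Z|>\sqrt{b/c_4})\le c_4 .$$

For small $\kappa$ and $\gamma_0$, the data processing inequality gives
$$Q(|f|>B)\le\frac{\mathrm{KL}(Q\|P^1)+\log2}{\log(\eta/\gamma)}\le c_4 .$$
If $\gamma=0$, this event is empty. Thus some profile satisfies $U\ge cb/2$, $|Z|\le\sqrt{b/c_4}$ and $|f|\le B$. Since $|f_T|\le\log(1/\eta)$, we obtain $cb/2-\sqrt{b/c_4}\le B+\log(1/\eta)$. So $b$ is bounded, which proves (12).

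Let $k=\lfloor\log(1/\gamma)\rfloor$. Let $f^*$ consist of $f_T$ and the $k$ terms with largest $a_v$, or all terms if there are fewer or if $\gamma=0$. By (12), the retained $a_v$ sum to at most $C_2$. Each term has at most $\eta^{-d}$ configurations. Hence $f^*\in\mathcal F$ with $A=\eta^{-d}\{C_2+\log(1/\eta)\}$.

Each omitted $a_v$ is at most $C_2/k$. Let $s^2$ be the sum of their squares. If $s>C_2/\sqrt k$, the choice $u_v=\sqrt k\,a_v/s$ on the omitted terms contradicts (12). So $s\le C\rho$. Under both $P^0$ and $P^1$, the difference $f-f^*$ is a martingale sum of variance at most $s^2$, plus a term bounded by $Cs^2$. Thus $E|f-f^*|\le C\rho$. ∎

**Proof of Propositions 2 and 3.** Proposition 2 is the case $\gamma=0$.

*Upper bound.* The estimator is bounded, so we may assume $\gamma\le\gamma_0$. Put $\lambda=\sqrt{\log(2L)/n}$ and $p^*=\sigma(f^*)$.

Functions in $\mathcal F$ are bounded by $A$, and $\log|\mathcal J|\le C\log(2L)$. The Rademacher average of $\mathcal F$ is therefore at most $C\lambda$. Strong concavity of the likelihood in the fitted values gives, on either half,
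$$c\,E\langle(\widehat f-f^*)^2\rangle\le E\langle(T-p^*)(\widehat f-f^*)\rangle+1/n\le C(\lambda+\rho).$$
Taylor expansion of (3) then gives
$$\widehat\theta_1=\Big\langle\frac{TY}{p^*}\Big\rangle_J+\{\langle wf^*\rangle_J-\langle uf^*\rangle_I\}-\Big\langle\frac{u(T-p)}{\sigma'(\widehat f)}\Big\rangle_I+\mathrm{Rem},$$
with $E|\mathrm{Rem}|\le C(\lambda+\rho)$. The first term has mean absolute error at most $C(n^{-1/2}+\rho)$ as an estimator of $\theta_1$.

For the second term, let $\widehat f^J$ be the function fitted on $J$. Compare $u$ with the feasible vector $T_iY_i\exp\{-\widehat f^J(\mathbf X_i)\}$, $i\in I$. Up to the optimization error, the modulus of the second term is at most
$$A\max_{\chi\in\mathcal J}\ \sup_{g\in\mathcal F}|\langle TYe^{-g}\chi\rangle_J-\langle TYe^{-g}\chi\rangle_I| .$$
For each $\chi$, symmetrization and contraction bound the expected supremum by $C\lambda$. The bounded differences inequality and a union bound give the same order for the maximum.

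For the third term, condition on all covariates and on half $J$. Then $u$ is fixed, and the $T_i-p_i$, $i\in I$, are independent and centered. Take the supremum over $\widehat f\in\mathcal F$. Symmetrization and contraction again give $C\lambda$. The argument for $\theta_0$ is identical.

*Lower bound.* We use a mixture over random supports, as in [18]. The covariates take values $\pm1$. Under the null law $P_0$, the treatment, the covariates and $Y_{(0)}=Y_{(1)}$ are independent and fair.

Take $0<b\le\min\{\alpha,1/2\}$ and $k\alpha^2\le1$. For a set $S$ of $k$ covariates, define $P_S$ as follows.

- The treatment is fair, and the covariates are independent given $T$.
- Their means are $b$ for indices in $S$ when $T=0$, and zero otherwise.
- $Y_{(0)}$ is an independent fair coin.
- $P(Y_{(1)}=1\mid\mathbf X,T)=\{1+\sin(\alpha Z_S)\}/2$, where $Z_S=\sum_{l\in S}X_l$.

This network has in-degree one and table entries at least $1/4$. Its treatment effect is
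$$\Delta=\tfrac14\operatorname{Im}(\cos\alpha+\mathrm ib\sin\alpha)^k\ge c\,k\alpha b .$$
Indeed, the modulus of the power is at least $1/2$, and its argument lies between $ck\alpha b$ and $\pi/2$.

If $|S\cap S'|=j$, the likelihood ratios of one observation satisfy
$$E_0\Big[\frac{dP_S}{dP_0}\frac{dP_{S'}}{dP_0}\Big]=\frac12+\frac14(\cos\alpha)^{2(k-j)}\{1-(\cos2\alpha)^j\}+\frac12(1+b^2)^j\le e^{j\alpha^2}.$$
Choose $S$ uniformly. Comparing the hypergeometric law of $j$ with the binomial law gives, for the mixture of $n$ observations,
$$1+\chi^2\le\exp\{k^2e^{n\alpha^2}/L\}.\tag{13}$$

It remains to choose the parameters. Note that $f=-\sum_{l\in S}\log(1+bx_l)$. Let $c_0\le1/4$ be a sufficiently small constant depending on $B$.

First take $\alpha=b=c_0\min\{1,\sqrt{(\log L)/n}\}$ and $k=\lfloor c_0/\alpha\rfloor$. Then $|f|\le2kb\le B$, so A3 holds, and $\Delta\ge c\alpha$. The exponent in (13) is at most $nL^{-3/4}$.

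Next, if $\gamma>0$, take $k=n$, $\alpha=n^{-1/2}$ and $b=c_0\rho\,n^{-1/2}$. Then $|f|\le b|Z_S-E(Z_S\mid T)|+2c_0^2\rho^2$. Hoeffding's inequality gives
$$P_S(|f|>B)\le2\exp\{-B^2/(8c_0^2\rho^2)\}\le\gamma .$$
Here $\Delta\ge c\rho$, and the exponent in (13) is $en^2/L$.

For $L\ge10n^2$, both choices give $\chi^2<1$, and hence total variation distance below $1/2$. Taking the larger of the two effects proves (b). ∎
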